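# Eigenvalue-calibrated Kendall's tau matrices: sharp rates and the price of a fixed eigenbasis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix elliptical sliced inverse regression estimates the row scatter matrix of a $p\times q$ predictor by keeping the eigenvectors of Kendall's tau matrix and calibrating its eigenvalues. The known error bound is $pn^{-1/2}$ under bounded spectra. We determine how far it can be improved. With bounded condition numbers, the estimator attains the minimax rate $\{p/(nq)\}^{1/2}$ for every radial distribution. Without them, it is sensitive to heavy tails. Consider normal scale mixtures with tail index $\nu$ whose scatter has effective rank at least a fixed integer $k$, and let $\max(k+2,\log n)\le p\le n$. The worst-case relative error, truncated at one, has exact order
$$\min\{1,\ (p/n)^{1/2}+p\,n^{-1+2/\nu_*}\},$$
where $\nu_*=k+\nu$ for $k\ge4$, $\nu_*=\min(3+\nu,6)$ for $k=3$, and $\nu_*=2$ for $k\le2$. The lower bound holds for every estimator with the Kendall eigenvectors, even if an oracle chooses its eigenvalues. Solving the same calibration equation without fixing the eigenvectors gives error $O\{(p/n)^{1/2}\}$ for all scatter matrices and radial distributions.

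## 1. Introduction

Inverse regression recovers a reduction subspace only after multiplication by an inverse scatter matrix. This step depends on the small eigenvalues of the scatter as much as on the large ones. For heavy-tailed elliptical data, Kendall's tau matrix is a natural starting point, because its kernel is bounded and its eigenvectors are those of the scatter (Marden, 1999; Han & Liu, 2018). Chen et al. (2022) used it for inverse regression, and He et al. (2025) extended it to matrix-valued observations.

Guo et al. (2026) proposed matrix elliptical sliced inverse regression (MESIR). They fix the sample Kendall eigenvectors and solve a diagonal version of the equation of Tyler (1987) for the eigenvalues. Their Proposition 3 gives spectral-norm error $O_p(pn^{-1/2})$ when $p=o(n^{1/2})$ and both scatter matrices have bounded spectra. The bound involves neither $q$ nor the radial distribution. We ask whether the rate is sharp, and whether the insensitivity to tails survives when the spectra are unbounded.

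Existing results do not settle these questions. The bounds of Han & Liu (2018) and He et al. (2025) are on the scale of the largest eigenvalue. Pairing sign or rank eigenvectors with separately estimated eigenvalues goes back at least to Visuri et al. (2000). The closest negative result we know is that of Magyar & Tyler (2014), who showed in fixed dimension that spatial-sign eigenvectors are asymptotically less efficient than Tyler's. Guarantees free of the condition number are known for affine equivariant procedures. These include Tyler's estimator (Franks & Moitra, 2020; Lau & Ramachandran, 2025) and the matrix and tensor normal maximum likelihood estimators (Franks et al., 2026; He & Cheng, 2026).

Our contributions are threefold. First, we construct examples in which no choice of eigenvalues repairs the Kendall eigenbasis. Second, we prove a matching upper bound for the calibrated estimator over normal scale mixtures. The largest of $n$ observations with tail index $\nu$ adds a spike of relative size $pn^{-1+2/\nu}$ to a sample covariance matrix. Our rate has this form with $k+\nu$ in place of $\nu$ when $k\ge4$. In this sense, Kendall's normalization is worth exactly $k$ additional moments, where $k$ is the effective rank. Third, under the spectral assumption of Guo et al., we improve their rate by a factor $(pq)^{1/2}$ to the minimax rate.

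The proofs adapt three known ideas: the eigenvalue integral of Dürre et al. (2016), relative perturbation of spectral projections (Jirak & Wahl, 2020), and an operator-norm contraction akin to the $\infty$-expansion of Lau & Ramachandran (2025).

### 1.1. Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the positive semidefinite order, and $r(S)=\operatorname{tr}(S)/\|S\|_2$ for the effective rank. The symbol $\operatorname{ave}$ denotes the average over pairs $1\le i<j\le n$. Throughout, $n,p\ge2$, and $Z$ is a $p\times q$ matrix of independent standard normal entries. The positive constants $c$ and $C$ may change from line to line but never depend on $n$, $p$ or $q$.

## 2. Methodology

### 2.1. Preliminaries

Let $X_1,\ldots,X_n$ be independent copies of the matrix elliptical predictor
$$X=M+\xi\,\Sigma^{1/2}U\Omega^{1/2}.\tag{1}$$
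Here $\operatorname{vec}(U)$ is uniform on the unit sphere, $\xi>0$ is independent of $U$, and $\Sigma,\Omega$ are positive definite. A *normal scale mixture* has $Z$ in place of $U$. The choice $\xi=1$ then gives the normal law, and $\xi^2=\nu/\chi^2_\nu$ gives the $t_\nu$ law.

Scatter matrices are identified only up to scale. We therefore use Hilbert's projective metric and its truncated risk,
$$d(S,\Sigma)=\log\frac{\lambda_{\max}(\Sigma^{-1}S)}{\lambda_{\min}(\Sigma^{-1}S)},\qquad \mathcal R(\hat S)=E\min\{1,d(\hat S,\Sigma)\}.$$
If $S$ and $\Sigma$ have equal traces, then $\|S-\Sigma\|_2\le(e^{d}-1)\|\Sigma\|_2$.

This loss has a direct meaning for MESIR. Given the exact inverse regression direction $\Sigma B$, with $B\in\mathbb R^p$, the method returns $S^{-1}\Sigma B$. Let $R^2(B)$ be the squared cosine between this vector and $B$ in the inner product defined by $\Sigma$. Kantorovich's inequality gives
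$$\max_B\{1-R^2(B)\}=\tanh^2\{d(S,\Sigma)/2\}.$$

### 2.2. Eigenvalue calibration

With $D_{ij}=X_i-X_j$, define
$$\hat K=\operatorname{ave}\frac{D_{ij}D_{ij}^\top}{\|D_{ij}\|_F^2},\qquad K=E\hat K,\qquad \mathcal T(S)=p\operatorname{ave}\frac{D_{ij}D_{ij}^\top}{\operatorname{tr}(S^{-1}D_{ij}D_{ij}^\top)}.$$
Let $\Pi$ delete the off-diagonal entries in an orthonormal eigenbasis of $\hat K$. The calibrated estimator $\hat K^{\rm cal}$ of Guo et al. is the positive definite solution of
$$S=\Pi\mathcal T(S),\qquad\operatorname{tr}S=p.$$
Omitting $\Pi$ gives $\hat\Sigma_T$, a matrix version of the symmetrized Tyler estimator of Dümbgen (1998). If a solution does not exist or is not unique, we set the loss to infinity.

The best loss obtainable from the Kendall eigenvectors is
$$d_*=\inf\{d(S,\Sigma):S\succ0,\ S\hat K=\hat KS\}.$$
It is a lower bound for the loss of $\hat K^{\rm cal}$ and of every other rule that only modifies the eigenvalues of $\hat K$.

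### 2.3. An ill-conditioned example

Let $k=k_1k_2$ for positive integers $k_1\le p-2$ and $k_2\le q$. Put $p_1=\lfloor(p-k_1)/2\rfloor$ and $p_2=p-k_1-p_1$. For $0<\epsilon\le1/2$, let
$$\Sigma=\operatorname{diag}(I_{k_1},\,2\epsilon I_{p_1},\,\epsilon I_{p_2}),\qquad\Omega=\operatorname{diag}(I_{k_2},\,\epsilon\Omega_0),\tag{2}$$
where $\Omega_0$ is positive diagonal with trace at most one. The case $k_1=1$, $k_2=q$ has $\Omega=I_q$, so only the row scatter need be ill-conditioned.

Here $\|D_{ij}\|_F$ is essentially determined by $k$ entries. An observation with a large radial variable escapes normalization if those entries happen to be of ordinary size. Its remaining entries then rotate the trailing eigenvectors of $\hat K$.

*Extension to tensor-valued predictors.* Each unfolding of a tensor elliptical predictor follows (1), with $\Omega$ a Kronecker product. Our upper bounds therefore apply mode by mode. So do the lower bounds, because (2) with $k_2=1$ includes Kronecker products.

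## 3. Theoretical Analysis

We treat the row mode; the column mode follows by transposition. Each result states which of the following conditions it uses.

**Assumption 1.** The condition numbers of $\Sigma$ and $\Omega$ are at most $\kappa$.

**Assumption 2.** For a fixed positive integer $k$, $r(\Sigma)r(\Omega)\ge k$.

**Assumption 3.** The predictor is a normal scale mixture. For fixed $\nu\ge0$ and $A_0\ge1$, an independent copy $\xi'$ of $\xi$ satisfies $\operatorname{pr}(\xi>t\xi')\le A_0t^{-\nu}$ for all $t\ge1$.

Assumption 1 is the spectral condition of Guo et al. Assumption 2 concerns the effective rank of $\Omega\otimes\Sigma$ and places no lower bound on its small eigenvalues. The tail condition in Assumption 3 is vacuous when $\nu=0$, and it always holds for the normal law. For $\nu>0$ we take $A_0$ large enough to include the $t_\nu$ law. Define
$$\nu_*=\begin{cases}2,&k\le2,\\ \min(3+\nu,6),&k=3,\\ k+\nu,&k\ge4,\end{cases}\qquad\psi=(p/n)^{1/2}+p\,n^{-1+2/\nu_*}.$$

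We begin with the lower bound.

**Theorem 1.** *Fix $k$, $\nu\ge0$ and $\delta\in(0,1)$. There are $c$ and $n_0$, depending only on these, such that the following holds for $n\ge n_0$ and $p\le n$ in example (2) with $\epsilon=n^{-6}$.*

*(a) Let $X$ be normal, or $t_\nu$ with $\nu>0$. With probability at least $1-\delta$,*
$$d_*\ge c\min\{1,(p/n)^{1/2}+p\,a_k\},$$
*where $a_1=1$, $a_2=1/\log n$, and $a_k=n^{-2+4/k}$ for $k\ge3$.*

*(b) Let $k\ge3$ and let $X$ be $t_\nu$ with $\nu>0$. With probability at least $1-\delta$,*
$$d_*\ge c\min\{1,(p/n)^{1/2}+p\,n^{-1+2/(k+\nu)}\}.$$
*For $\nu=0$, this holds for a normal scale mixture whose mixing law has two atoms and depends on $n$.*

The term in (a) comes from a pair of observations whose dominant entries nearly coincide. The term in (b) comes from a single undetected outlier. The next two results show that there is no larger source of error.

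**Proposition 1.** *Suppose that Assumptions 2 and 3 hold with $k\ge3$, and normalize $\operatorname{tr}\Sigma=1$. If $k+\nu=4$, suppose also that $p\ge\log n$. Then*
$$E\|\Sigma^{-1/2}(\hat K-K)\Sigma^{-1/2}\|_2\le C\psi,$$
*where $C$ depends only on $k$, $\nu$ and $A_0$. With $\nu=0$, Assumption 3 may be replaced by the general model (1).*

**Theorem 2.** *Under the conditions of Proposition 1, $\mathcal R(\hat K^{\rm cal})\le C\min(1,\psi)$.*

Combining Theorem 2 with Theorem 1 for $k_2=1$ gives the exact rate.

**Corollary 1.** *Fix $k\ge1$ and $\nu\ge0$. Let $n\ge n_0$, $\max(k+2,\log n)\le p\le n$ and $q\ge1$. Over all laws satisfying Assumptions 2 and 3,*
$$\sup\mathcal R(\hat K^{\rm cal})\asymp\sup E\min(1,d_*)\asymp\min(1,\psi).$$

Thus calibration extracts, up to constants, all the worst-case accuracy that the Kendall eigenvectors allow. In this range and for $k\ge3$, uniform consistency holds if and only if $n/p^{\nu_*/(\nu_*-2)}\to\infty$. The table lists this threshold.

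| Effective rank | $\nu=0$ | $\nu=1$ (Cauchy) | $\nu=3$ |
|---|---|---|---|
| $k\le2$ | no polynomial in $p$ | no polynomial in $p$ | no polynomial in $p$ |
| $k=3$ | $p^3$ | $p^2$ | $p^{3/2}$ |
| $k=4$ | $p^2$ | $p^{5/3}$ | $p^{7/5}$ |

When $k+\nu=4$ and $k\ge3$, the rate $pn^{-1/2}$ and the condition $p=o(n^{1/2})$ of Guo et al. are exactly sharp for the relative error.

The choice $\epsilon=n^{-6}$ is only a convenience. Much milder ill-conditioning produces the outlier term.

**Proposition 2.** *Let $k\ge3$, $\nu>0$ and $\nu_*=k+\nu$, and let $X$ be $t_\nu$. Suppose that $\log n\le p\le n$ and that $\theta=pn^{-1+2/\nu_*}\ge(p/n)^{1/2}$. There are $c,c_1>0$ such that, for $n\ge n_0$, example (2) with $\epsilon=c_1/(pn^{2/\nu_*})$ satisfies*
$$\operatorname{pr}\{d_*\ge c\min(1,\theta)\}\ge c.$$

At the consistency threshold $\theta\asymp1$, this $\Sigma$ has condition number of order $n$.

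The maximizing direction in §2.1 depends on the data. When $k=1$, the failure also occurs for a prespecified direction, even with normal data in fixed dimension.

**Corollary 2.** *In Theorem 1(a), let $k=1$. Let $S$ be any positive definite function of the predictors that commutes with $\hat K$. Then $E\{1-R^2(B)\}\ge c/p^2$ for some nonrandom $B$.*

We finally give two settings in which tails play no role.

**Theorem 3.** *Under model (1) and Assumption 1, for $p\ge3$,*
$$\mathcal R(\hat K^{\rm cal})\le C_\kappa\min[1,\{p/(nq)\}^{1/2}].$$
*If $\kappa\ge2$, no estimator has worst-case risk of smaller order over this class.*

The minimax lower bound here is the classical one for normal data. The new part is that the calibrated estimator attains it. In particular, $p=o(nq)$ suffices for consistency, and $n$ may remain bounded.

**Proposition 3.** *Under model (1), $\mathcal R(\hat\Sigma_T)\le C(p/n)^{1/2}$ with an absolute constant $C$.*

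For vectors with known centre, this rate is due to Lau & Ramachandran (2025). We include the proposition because it shows that the additional term in $\psi$ is caused entirely by fixing the eigenbasis.

## 4. Conclusion and Future Work

Eigenvalue calibration is minimax optimal for well-conditioned scatter matrices. For ill-conditioned ones, its worst-case accuracy is governed by the tail index together with the effective rank, and no other choice of eigenvalues does better. Updating the eigenvectors removes the dependence on tails.

Our results concern the scatter step of MESIR and do not address the estimation of the inverse regression curve. We have not determined the sharp risk as a joint function of $n$, $p$ and the condition number, or the sharp risk for a prespecified direction in high dimension.

## Appendix A. Technical Lemmas

By orthogonal equivariance, take $\Sigma=\operatorname{diag}(\lambda_a)$ and $\Omega=\operatorname{diag}(\omega_l)$. Except when working with (2), rescale both to have trace one. Put $\gamma_{al}=\lambda_a\omega_l$, $Q=\sum\gamma_{al}Z_{al}^2$ and $W_{ij}=\Sigma^{-1/2}D_{ij}$. Define
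$$h_{ij}=\frac{W_{ij}W_{ij}^\top}{\|D_{ij}\|_F^2},\qquad G_{ij}=\frac{W_{ij}W_{ij}^\top}{\|W_{ij}\|_F^2},\qquad\hat A=\operatorname{ave}h_{ij}=\Sigma^{-1/2}\hat K\Sigma^{-1/2},\qquad A=E\hat A.$$
The matrix $W_{ij}\Omega^{-1/2}$ is spherical and almost surely nonzero. Hence $h_{ij}$ is distributed as $Z\Omega Z^\top/Q$, and $G_{ij}$ as $Z\Omega Z^\top/\operatorname{tr}(Z\Omega Z^\top)$. Set
$$\eta=\|\hat A-A\|_2,\qquad\eta_1=\|p\operatorname{ave}G_{ij}-I\|_2,\qquad F=\sup_{x,y\ \text{orthonormal}}\operatorname{ave}\,p|x^\top G_{ij}y|.$$

We use the representation of Hoeffding (1963): a U-statistic of order two is an average of sample means, each of $\lfloor n/2\rfloor$ independent terms. We also use that the spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a fixed net of $9^p$ unit vectors.

Under Assumption 2, the $\gamma_{al}$ lie in $[0,1/k]$ and sum to one. They are therefore a convex combination of uniform weights on sets $J$ of $k$ entries. By Jensen's inequality, for every matrix $w$,
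$$\Big(\sum\gamma_{al}w_{al}^2\Big)^{-1}\le E_J\big(k/\|w_J\|_F^2\big).\tag{3}$$
In particular, $E\phi(1/Q)\le E\phi(k/\chi_k^2)$ for nondecreasing convex $\phi$. For $k\ge3$, this gives $E(1/Q)\le3$ and $E(1/Q-s)_+\le Cs^{1-k/2}$.

**Lemma 1.** *Let $\xi$ be independent of $Z$. Let $\beta\ge0$ be a function of $\xi$ and the $|Z_{al}|$ that is nonincreasing in each $|Z_{al}|$.*

*(i) For nondecreasing $\phi\ge0$, unit $u$ and integer $m\ge1$,*
$$E\{\phi(\beta)(u^\top Z\Omega Z^\top u)^m\}\le2^mm!\,E\phi(\beta).$$
*The same bound holds with $\operatorname{tr}(Z\Omega Z^\top)/p$ in place of the quadratic form.*

*(ii) Suppose that $E(\beta-s)_+\le Cs^{1-\alpha}$ for $s\ge1$, where $\alpha>1$, and that $0\preceq H\preceq\beta Z\Omega Z^\top+CI$. If $\alpha=2$, let $p\ge\log n$. The mean $\bar H$ of $n$ independent copies of $H$ satisfies*
$$E\|\bar H-EH\|_2\le C\{(p/n)^{1/2}+pn^{-1+1/\alpha}\}.$$

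*Proof.* (i) Let $z_l$ be the columns of $Z$. By convexity it suffices to treat $(u^\top z_l)^{2m}$. Averaged over the signs of the entries, this is a polynomial in the $Z_{al}^2$ with nonnegative coefficients. By Harris's inequality, increasing and decreasing functions of independent variables are nonpositively correlated. Apply it given $\xi$, and use $E(u^\top z_l)^{2m}\le2^mm!$. The statement for the trace follows by convexity.

(ii) The hypothesis gives $\operatorname{pr}(\beta>s)\le Cs^{-\alpha}$. Put $\tau=n^{1/\alpha}$ and $v=1+E\min(\beta,\tau)^2$. By (i),
$$E\{\|H\|_2\,1(\beta>\tau)\}\le Cp\tau^{1-\alpha},\qquad E\{u^\top Hu\,1(\beta\le\tau)\}^m\le m!\,C^mv\tau^{m-2}\quad(m\ge2).$$
Apply Bernstein's inequality and the associated maximal inequality on the net (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6). This gives
$$E\|\bar H-EH\|_2\le C\{(vp/n)^{1/2}+p\tau/n+p\tau^{1-\alpha}\}.$$
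Finally, $v$ is $O(1)$, $O(\log n)$ or $O(n^{2/\alpha-1})$ according as $\alpha>2$, $\alpha=2$ or $\alpha<2$. ∎

**Lemma 2.** *Put $q_0=q$ under Assumption 1 and $q_0=1$ in general, and let $e_n=\{p/(nq_0)\}^{1/2}+p/(nq_0)$. Then $E\eta_1\le Ce_n$ and $\operatorname{pr}(F>0.7)\le Ce_n$. Under Assumption 1, also $E\eta\le Ce_n$.*

*Proof.* We first show that, for unit $x,y$ and $m\ge2$,
$$\|x^\top(pG_{12}-I)y\|_{L^m}\le C\{(m/q_0)^{1/2}+m/q_0\}.\tag{4}$$
In distribution, $G_{12}=\sum_l\alpha_lv_lv_l^\top$, where the $v_l$ are uniform unit vectors independent of the convex weights $\alpha_l$. This proves (4) for $q_0=1$. It also gives $EG_{12}=I/p$ and, for orthonormal $x,y$,
$$E\,p|x^\top G_{12}y|\le p\,E|x^\top v_1v_1^\top y|=2/\pi.$$

Under Assumption 1, rescale $Z$ to have squared norm $pq$, which leaves $Z\Omega Z^\top/Q$ unchanged. Then $Q\ge\kappa^{-2}$, so
$$|x^\top(Z\Omega Z^\top/Q-I)y|\le\kappa^2\,|x^\top Z\Omega Z^\top y-Qx^\top y|.$$
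The expression inside the last absolute value is a quadratic form in $Z$. Its matrix has trace zero, Frobenius norm at most $2(\kappa/q)^{1/2}$ and spectral norm at most $2\kappa/q$. For normal $Z$, the Hanson–Wright inequality gives the moment bound in (4). Conditional Jensen's inequality transfers it to the rescaled $Z$. Thus (4) holds for $h_{12}$ in place of $pG_{12}$. Taking $\Sigma=I/p$ gives it for $pG_{12}$.

A centred variable with these moments has logarithmic moment generating function at most $Ct^2/q_0$ for $|t|\le cq_0$. By Hoeffding's representation, the expected maximum deviation of $e^{Cp}$ such U-statistics is at most $Ce_n$. This bounds $E\eta_1$ and $E\eta$.

For $F$, take a $0.01$-net of orthonormal pairs, of size $e^{Cp}$. Let $\zeta$ be the maximum deviation of $\operatorname{ave}p|x^\top G_{ij}y|$ from its mean on this net, so that $E\zeta\le Ce_n$. The Cauchy–Schwarz inequality gives
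$$F\le2/\pi+\zeta+0.02(1+\eta_1).$$
This is below $0.7$ when $\zeta\le0.04$ and $\eta_1\le0.01$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Suppose that $E(1/Q)\le C_1$. If $\eta\le1/80$, there is a positive definite matrix function $S_1$ of $\hat K$ with $d(S_1,\Sigma)\le C\eta$. The constant depends only on $C_1$.*

*Proof.* Let $\Psi(t)=Ee^{-tQ}$, so that $\Psi(t)\ge e^{-t}$. Sign symmetry shows that $K$ is diagonal. Writing $1/Q=\int_0^\infty e^{-tQ}dt$ gives $K=g(\Sigma)$, where
$$g(x)=\sum_l\int_0^\infty\frac{x\omega_l\Psi(t)}{1+2t\omega_lx}\,dt=\int\frac{x}{1+sx}\,\mu(ds).$$
The measure $\mu$ on $[0,\infty)$ has mass $E(1/Q)\le C_1$, and $\mu[0,2]\ge1-e^{-1}$. With $v_x(s)=1/(1+sx)$, the divided difference of $g$ therefore satisfies
$$g[x,y]=\langle v_x,v_y\rangle_{L^2(\mu)}\in[1/40,\,C_1]\qquad(0\le x,y\le2).$$

We claim that entrywise multiplication by $1/g[x_a,x_b]$ has spectral-norm operator norm at most $C$, for any points $x_a\in[0,2]$. For $x<y$,
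$$\|v_x-v_y\|_{L^2(\mu)}^2\le\int(v_x-v_y)\,d\mu.$$
Hence $[0,2]$ splits into at most $1+C_1/\delta^2$ intervals, on each of which $v_x$ varies by at most $\delta$. On a product of two intervals containing $x_0$ and $y_0$,
$$g[x,y]=g[x_0,y_0]+\langle v_x-v_{x_0},v_y\rangle+\langle v_{x_0},v_y-v_{y_0}\rangle.$$
A multiplier $\langle f_a,f'_b\rangle$ has norm at most $\max\|f_a\|\max\|f_b'\|$. The last two terms thus have multiplier norm at most $2\delta C_1^{1/2}$, which is $1/80$ for suitable $\delta$. A Neumann series bounds the reciprocal multiplier on this block by $80$. Summing over the blocks proves the claim.

For $0\le t\le1$, let $K_t=K+t(\hat K-K)$. Since $K\succeq\Sigma/40$ and $-\eta\Sigma\preceq\hat K-K\preceq\eta\Sigma$, we have $\Sigma/80\preceq K_t\prec g(2)I$. Thus $S_t=g^{-1}(K_t)$ is well defined, with $S_0=\Sigma$ and $S_t\succeq K_t/C_1\succeq\Sigma/(80C_1)$.

Work in an eigenbasis of $S_t$, with eigenvalues $x_a$. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) gives
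$$S_t^{-1/2}\dot S_tS_t^{-1/2}=\big(1/g[x_a,x_b]\big)\circ\{S_t^{-1/2}(\hat K-K)S_t^{-1/2}\},$$
where $\circ$ is the entrywise product. By the claim, $-C\eta S_t\preceq\dot S_t\preceq C\eta S_t$. Integration gives $e^{-C\eta}\Sigma\preceq S_1\preceq e^{C\eta}\Sigma$. ∎

**Lemma 4.** *Let $\Pi$ be the identity map or diagonal projection in any orthonormal basis. Suppose that $\Pi S_1=S_1\succ0$, and put $e=d(S_1,\Sigma)$. If $F\le0.7$ and $10e+15\eta_1\le0.1$, then $S=\Pi\mathcal T(S)$ has a unique positive definite solution up to scale. It satisfies $d(S,\Sigma)\le10e+15\eta_1$.*

*Proof.* Let $\rho=d(S,\Sigma)\le0.1$. After rescaling $S$,
$$\Sigma^{-1/2}\mathcal T(S)\Sigma^{-1/2}=\operatorname{ave}(w_{ij}\,pG_{ij}),\qquad1\le w_{ij}\le e^\rho.$$
Let $u,v$ be orthonormal eigenvectors for the extreme eigenvalues of this matrix. Put $x=(u+v)/\sqrt2$ and $y=(u-v)/\sqrt2$. Centring the weights at $(e^\rho+1)/2$ bounds the difference of these eigenvalues:
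$$2\operatorname{ave}(w_{ij}\,p\,x^\top G_{ij}y)\le(e^\rho+1)\eta_1+(e^\rho-1)F.$$
The smallest eigenvalue is at least $1-\eta_1$. Hence
$$d\{\mathcal T(S),\Sigma\}\le0.8\,d(S,\Sigma)+3\eta_1.$$

The map $\Pi$ preserves order and fixes $S_1$, so it does not increase distance to $S_1$. After trace normalization, $\Pi\mathcal T$ therefore maps the compact convex set
$$\{S\succ0:\Pi S=S,\ \operatorname{tr}S=p,\ d(S,S_1)\le9e+15\eta_1\}$$
into itself. Brouwer's theorem gives $\Pi\mathcal T(S)=tS$ for some $S$ in this set and some $t>0$. Since $\operatorname{tr}\{S^{-1}\Pi\mathcal T(S)\}=p$, we have $t=1$.

For uniqueness, suppose that two solutions are not proportional. Rescale them so that $S'-S$ is positive semidefinite, singular and nonzero. Choose $u$ in its kernel, and choose an eigenvector $v$ of $S^{-1}-S'^{-1}$ with positive eigenvalue. In the diagonal case, take both to be basis vectors.

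Then $u^\top\{\mathcal T(S')-\mathcal T(S)\}u=0$, and this is an average of nonnegative terms. For every pair, therefore, $D_{ij}^\top u=0$ or $D_{ij}^\top v=0$. Let $\tilde u,\tilde v$ be unit vectors along $\Sigma^{1/2}u$ and $\Sigma^{1/2}v$. It follows that
$$2(1-\eta_1)\le\operatorname{ave}p\,|\tilde u^\top G_{ij}\tilde u-\tilde v^\top G_{ij}\tilde v|=\operatorname{ave}p\,|(\tilde u+\tilde v)^\top G_{ij}(\tilde u-\tilde v)|\le2F,$$
which is impossible. ∎

In example (2), index the diagonal blocks of $\Sigma$ by $0,1,2$. For a $p\times p$ matrix $H$, write $H_{[12]}$ for its $p_1\times p_2$ block.

**Lemma 5.** *In example (2), $e^{d_*}-1\ge\|\hat A_{[12]}\|_2/(16\|\hat A\|_2)$.*

*Proof.* Let $S\succ0$ commute with $\hat K$. Rescale it so that $S=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$ with $\|\Delta\|_2=e^{d(S,\Sigma)}-1$. We may assume that $\|\Delta\|_2\le1/8$.

On the circle $|z-\epsilon|=\epsilon/2$, we have $\|\Sigma(z-\Sigma)^{-1}\|_2\le4$ and $\|(z-\Sigma)^{-1}\|_2\le2/\epsilon$. Moreover,
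$$\Sigma^{-1/2}(z-S)^{-1}\Sigma^{1/2}=(z-\Sigma)^{-1}\{I-\Delta\Sigma(z-\Sigma)^{-1}\}^{-1}.$$
Let $P$ and $P_0$ be the spectral projections of $S$ and $\Sigma$ for the interior of this circle, and put $\tilde P=\Sigma^{-1/2}P\Sigma^{1/2}$. Integrating the identity gives $\|\tilde P-P_0\|_2\le8\|\Delta\|_2$.

Since $P\hat K=\hat KP$, we have $\tilde P\hat A=\hat A\tilde P^\top$. The projection $P_0$ selects block 2, so
$$\|\hat A_{[12]}\|_2\le\|P_0\hat A-\hat AP_0\|_2\le16\|\Delta\|_2\|\hat A\|_2.\qquad∎$$

## Appendix B. Proofs of the Main Results

### B.1. Proof of Theorem 1

Write $X_i=M+\xi_i\Sigma^{1/2}Z_i\Omega^{1/2}$. Let $\zeta_i\in\mathbb R^k$ collect the upper-left $k_1\times k_2$ entries of $Z_i$, and put $y_i=\xi_i\zeta_i$. We use a bounded number of probabilistic estimates. In each, the constants are chosen so that its failure probability is a sufficiently small multiple of $\delta$.

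*Part I: removing $\epsilon$.* The matrix
$$Z_{ij}=(\xi_iZ_i-\xi_jZ_j)/(\xi_i^2+\xi_j^2)^{1/2}$$
is standard normal. Let $Z_{ij}'$ contain its first $k_2$ columns and $Z_{ij}''$ the others. Define
$$Q_{ij}^0=\frac{\|y_i-y_j\|^2}{\xi_i^2+\xi_j^2}\sim\chi^2_k,\qquad A^0=\operatorname{ave}\frac{Z_{ij}'Z_{ij}'^\top}{Q_{ij}^0},\qquad\Xi_{ij}=\|Z_{ij}'\|_F^2+\operatorname{tr}(Z_{ij}''\Omega_0Z_{ij}''^\top).$$
The denominator $\operatorname{tr}(\Sigma Z_{ij}\Omega Z_{ij}^\top)$ of $h_{ij}$ lies between $Q_{ij}^0$ and $Q_{ij}^0+2\epsilon\Xi_{ij}$. Union bounds give $\max1/Q^0_{ij}\le Cn^4$ and $\max\Xi_{ij}\le C(p+\log n)\le Cn$. Since $\epsilon=n^{-6}$,
$$(1+C/n)^{-1}A^0\preceq\hat A\preceq A^0+(C/n)I.\tag{5}$$

*Part II: a conditional Gaussian bound.* Define the positive semidefinite $n\times n$ matrix $L$ by
$$x^\top Lx=\operatorname{ave}\frac{(\xi_ix_i-\xi_jx_j)^2}{\|y_i-y_j\|^2},$$
and put $\mathbf L=I_{k_2}\otimes L$. Stack the first $k_2$ columns of all the $Z_i$ as the rows of an $nk_2\times p$ matrix $(Y_0,Y_1,Y_2)$, partitioned like $\Sigma$. The blocks of $A^0$ are then $Y_a^\top\mathbf LY_b$. The matrices $Y_1,Y_2$ are standard normal and independent of each other and of $L$.

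Block 0 of $A^0$ has trace one. Also,
$$\operatorname{tr}L=\operatorname{ave}(1/Q_{ij}^0)\ge1/\operatorname{ave}Q_{ij}^0\ge c.$$
The Gaussian bound $E\{\|\mathbf L^{1/2}(Y_1,Y_2)\|_2^2\mid L\}\le C(\operatorname{tr}L+p\|L\|_2)$ and Markov's inequality now give
$$\|A^0\|_2\le C(\operatorname{tr}L+p\|L\|_2).$$

Given $L$ and $Y_2$, apply $Y_1^\top$ to a leading left singular vector of $\mathbf LY_2$. This shows that $\|A^0_{[12]}\|_2$ is at least $\|\mathbf LY_2\|_2$ times a $\chi_{p_1}$ variable. Testing $\mathbf LY_2$ on its first column and on a leading eigenvector of $\mathbf L$ gives
$$\|\mathbf LY_2\|_2\ge c(\|L\|_F+p_2^{1/2}\|L\|_2).$$
These steps use the small-ball bound $\operatorname{pr}(\sum b_ig_i^2\le x\sum b_i)\le(ex)^{1/2}$ for independent standard normal $g_i$ and weights $b_i\ge0$. Since $p_1,p_2\ge cp$ and $\|L\|_F\ge n^{-1/2}\operatorname{tr}L$,
$$\|A^0_{[12]}\|_2\ge c\{(p/n)^{1/2}\operatorname{tr}L+p\|L\|_2\}.$$
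For large $n$, (5) shows that both bounds also hold for $\hat A$. Lemma 5 yields
$$d_*\ge c\min\{1,\ (p/n)^{1/2}+p\|L\|_2/\operatorname{tr}L\}.\tag{6}$$

*Part III: the trace and norm of $L$.* For $k\ge3$, $E\operatorname{tr}L=1/(k-2)$. For $k\le2$, no term $1/Q_{ij}^0$ exceeds $Cn^{4/k}$, by a union bound. Truncate at this level and apply Markov's inequality. We obtain $\operatorname{tr}L\le Cn^2$ for $k=1$, $\operatorname{tr}L\le C\log n$ for $k=2$, and $\operatorname{tr}L\le C$ for $k\ge3$. For the norm, we use
$$\|L\|_2\ge L_{ii}=\binom n2^{-1}\sum_{j\ne i}\frac{\xi_i^2}{\|y_i-y_j\|^2}.$$

For (a), there are $m\ge cn$ indices with $\xi_i\ge1/2$ and $y_i\in[0,1]^k$. Given these indices, the corresponding $y_i$ are independent and identically distributed. Divide the cube into $N\asymp bn^2$ equal subcubes, where $b$ is a small constant. By Maclaurin's inequality, the probability that no two points share a subcube is largest for uniform cell probabilities. It is thus at most
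$$\exp\{-m(m-1)/(2N)\}\le e^{-c/b}.$$
A shared subcube gives $\|y_i-y_j\|\le Cn^{-2/k}$, and hence $\|L\|_2\ge cn^{-2+4/k}$. Substitution in (6) proves (a).

For (b), let $t=bn^{1/(k+\nu)}$ with $b$ small. If $\nu=0$, let $\xi$ equal $1$ or $t$ with equal probabilities. For this law and for $t_\nu$,
$$\operatorname{pr}(t\le\xi_i\le2t,\ \|\zeta_i\|\le1/t)\ge ct^{-\nu-k}.$$
Such an index $i$ exists except with probability $\exp(-cb^{-k-\nu})$, and it has $\|y_i\|\le2$. At least $cn$ other indices satisfy $\|y_j\|\le2$. Hence $L_{ii}\ge ct^2/n$, and (6) proves (b). ∎

### B.2. Proof of Proposition 1

Under the general model (1), use Hoeffding's representation and convexity of the norm. Lemma 1(ii), with $\beta=1/Q$ and $\alpha=k/2$, then gives the result for $\nu=0$.

Under Assumption 3, let $H_i=E(h_{ij}\mid\xi_i,Z_i)$ for $j\ne i$, and decompose
$$\hat A-A=\frac2n\sum_i(H_i-A)+\operatorname{ave}(h_{ij}-H_i-H_j+A).\tag{7}$$

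*Part I: the linear term.* Let $E_2$ denote expectation over $(\xi_2,Z_2)$. Then $H_1\preceq2\beta Z_1\Omega Z_1^\top+2V$, where
$$\beta=E_2\frac{\xi_1^2}{\|D_{12}\|_F^2},\qquad V=E_2\frac{\xi_2^2Z_2\Omega Z_2^\top}{\|D_{12}\|_F^2}.$$
Integration over $Z_2$ gives
$$E(e^{-t\|D_{12}\|_F^2}\mid\xi_1,\xi_2,Z_1)=\prod_{a,l}(1+2t\gamma_{al}\xi_2^2)^{-1/2}\exp\Big(-\frac{t\gamma_{al}\xi_1^2Z_{1,al}^2}{1+2t\gamma_{al}\xi_2^2}\Big).$$
Negative powers are mixtures of exponentials. Every conditional negative moment of $\|D_{12}\|_F^2$ is therefore nonincreasing in each $|Z_{1,al}|$. In particular, $\beta$ has the monotonicity required by Lemma 1.

Comparison with $Z_1=0$ gives $E_2(\xi_2^2/\|D_{12}\|_F^2)^{5/4}\le EQ^{-5/4}$. This is bounded by (3), because $k\ge3$. Hölder's inequality with exponents $5/4$ and $5$ now yields
$$\|V\|_2\le C.\tag{8}$$

For a standard normal vector $z\in\mathbb R^k$ with $k\ge3$,
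$$E\|x-\sigma z\|^{-2}\le C\min(\|x\|^{-2},\sigma^{-2}).$$
Indeed, for $\sigma=1$ the left side is bounded in $x$ and is asymptotic to $\|x\|^{-2}$. Combining this with (3) gives
$$\beta\le C\,E_JE_2\min(\xi_1^2/\xi_2^2,\ \|Z_{1,J}\|_F^{-2}).$$
The two variables in the minimum are independent. Their minimum thus exceeds $s\ge1$ with probability at most $Cs^{-(k+\nu)/2}$. Jensen's inequality gives $E(\beta-s)_+\le Cs^{1-\alpha}$ with $\alpha=(k+\nu)/2$. By Lemma 1(ii), the first term in (7) has expected norm at most
$$C\{(p/n)^{1/2}+pn^{-1+2/(k+\nu)}\}.$$

*Part II: the degenerate term.* Write $h_{ij}=b_{ij}Z_{ij}\Omega Z_{ij}^\top$, with $Z_{ij}$ as in §B.1 and $b_{ij}$ distributed as $1/Q$. Split the kernel according as $b_{ij}\le\tau$ or $b_{ij}>\tau$, where $\tau=n^{4/k}$.

The degenerate projections of the first part are orthogonal across pairs in the Frobenius inner product. For the second part, use the triangle inequality. By Lemma 1(i), the last term in (7) has expected Frobenius norm at most
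$$C\frac pn\{E\min(1/Q,\tau)^2\}^{1/2}+Cp\,E\{Q^{-1}1(Q^{-1}>\tau)\}.$$
This is $O(pn^{-2/3})$ for $k=3$, $O\{p(\log n)^{1/2}/n\}$ for $k=4$, and $O(p/n)$ for $k\ge5$. Each is $O(pn^{-1+2/\nu_*})$. ∎

### B.3. Proofs of Theorems 2 and 3 and Proposition 3

We have $E(1/Q)\le3$ in Theorem 2 and $E(1/Q)\le3\kappa^2$ in Theorem 3. Suppose that $\eta$ and $\eta_1$ are below a small constant and that $F\le0.7$. The matrix $S_1$ of Lemma 3 is diagonal in every eigenbasis of $\hat K$. Lemma 4 then gives $d(\hat K^{\rm cal},\Sigma)\le C(\eta+\eta_1)$. By Markov's inequality,
$$\mathcal R(\hat K^{\rm cal})\le C(E\eta+E\eta_1)+\operatorname{pr}(F>0.7).$$
Proposition 1 and Lemma 2 prove Theorem 2, and Lemma 2 proves the upper bound in Theorem 3. For Proposition 3, apply Lemma 4 with $\Pi$ the identity and $S_1=\Sigma$, and then Lemma 2 with $q_0=1$.

For the lower bound in Theorem 3, take normal data with $M=0$, $\Omega=I$ and $\Sigma_v=I+bvv^\top$, where $0<b\le1$. Let $v$ range over at least $\max(3,e^{cp})$ unit vectors with pairwise inner products at most $1/2$ in absolute value. The scatter matrices are separated by $cb$ in the metric $d$. The Kullback–Leibler divergences between samples are at most $nqb^2/2$. Fano's inequality (Tsybakov, 2009, Theorem 2.5), with $b=c\min[1,\{p/(nq)\}^{1/2}]$, gives the result. ∎

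### B.4. Proof of Proposition 2

Put $t=\Lambda n^{1/\nu_*}$ and $\epsilon=1/(pt^2)$, where $\Lambda$ is a large constant. Until the last step, constants do not depend on $\Lambda$. The traces in (2) lie between two positive constants, so Proposition 1 and (8) apply with adjusted constants.

Let $\mathcal E_i$ be the event that
$$t\le\xi_i\le2t,\qquad\|\zeta_i\|\le1/t,\qquad\operatorname{tr}(Z_i\Omega Z_i^\top)\le Cp,\qquad\|(Z_i\Omega Z_i^\top)_{[12]}\|_2\ge cp.$$
Given the first two conditions, the last two hold with probability bounded away from zero. For the last one, note that the first column contributes a symmetrically distributed rank-one matrix whose norm has order $p$. Thus $\pi=\operatorname{pr}(\mathcal E_i)\asymp\Lambda^{-\nu_*}/n$. On $\mathcal E_i$,
$$\|X_i-M\|_F^2\le4t^2(t^{-2}+C\epsilon p)\le C.$$

Write $\hat A=(1-2/n)\hat A^{(-i)}+(2/n)H$, where $\hat A^{(-i)}$ omits observation $i$ and $H$ averages $h_{ij}$ over $j\ne i$. Let $\hat\beta$ and $\hat V$ be the corresponding averages of $\xi_i^2/\|D_{ij}\|_F^2$ and $\xi_j^2Z_j\Omega Z_j^\top/\|D_{ij}\|_F^2$. Given $\mathcal E_i$, with probability at least $1/2$,
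$$\hat\beta\ge ct^2,\qquad\operatorname{tr}\hat V\le Cp,\qquad\|\hat A^{(-i)}-A\|_2\le C\theta.$$
The first bound holds because a positive fraction of the $\|D_{ij}\|_F$ are bounded. The other two follow from (8), Proposition 1 and Markov's inequality.

On this event, the Cauchy–Schwarz inequality gives $\|H-\hat\beta Z_i\Omega Z_i^\top\|_2\le Cp\hat\beta^{1/2}$. The matrix $A$ is diagonal and has bounded norm. With $x=p\hat\beta/n\ge c\Lambda^2\theta$, it follows that
$$\|\hat A_{[12]}\|_2\ge cx-C\theta,\qquad\|\hat A\|_2\le C(1+\theta+x).$$
For sufficiently large $\Lambda$, Lemma 5 gives $d_*\ge c\min(1,\theta)$. By Bonferroni's inequality, this occurs for some $i$ with probability at least $(n\pi-n^2\pi^2)/2$. That probability is bounded away from zero once $\Lambda$ is fixed sufficiently large. ∎

### B.5. Proof of Corollary 2

Let $\theta_1\ge\cdots\ge\theta_p$ be the eigenvalues of $\Sigma^{1/2}S^{-1}\Sigma^{1/2}$. Take $B=\Sigma^{-1/2}b$, with $b$ uniform on the unit sphere and independent of the data. In the corresponding eigenbasis,
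$$1-R^2(B)=\frac{\sum_{a<a'}(\theta_a-\theta_{a'})^2b_a^2b_{a'}^2}{\sum_a\theta_a^2b_a^2}\ge\{1-e^{-d(S,\Sigma)}\}^2b_1^2b_p^2.$$
Now $E(b_1^2b_p^2)=1/\{p(p+2)\}$, and Theorem 1(a) gives $d(S,\Sigma)\ge c$ with probability at least $1/2$. The expected loss averaged over $b$ is therefore at least $c/p^2$, so the same bound holds for some fixed $b$. ∎
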